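# Short Proofs of Generalization Bounds with Data-Dependent Fractal Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis, Deligiannidis and Şimşekli bounded the worst-case generalization error over a random hypothesis set by a data-dependent box-counting dimension and a mutual information term. We prove their main theorem in three lines, with its original hypotheses and constants. The proof uses the fact that the statement leaves a scale threshold unspecified. An example shows that the threshold we obtain is essentially the best one valid for all learning problems. We then treat the larger, problem-dependent threshold built in the original proof. There we give a short derivation that is also simultaneous over scales. Finally, we give an elementary two-sample proof of the variant whose information term involves the hypothesis set itself. The only concentration inequality in the paper is Hoeffding's.

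## 1. Introduction

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\mu_z$, and let $\ell(w,z)$ be the loss of a parameter $w\in\mathbb R^d$ at a data point $z$. The population and empirical risks are

$$\mathcal R(w)=\mathbb E_{z\sim\mu_z}\ell(w,z),\qquad \hat{\mathcal R}_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i).$$

A basic problem in learning theory is to bound their difference uniformly over a set $\mathcal W$ produced by a training algorithm, such as an optimization trajectory.

For Lipschitz losses, Şimşekli et al. (2020), Birdal et al. (2021) and Hodgkinson et al. (2022) obtained such bounds from Euclidean fractal dimensions of $\mathcal W$. Dupuis, Deligiannidis and Şimşekli (2023), henceforth DDS, removed the Lipschitz condition by measuring distances through the losses on the sample. Their main result, Theorem 3.5, says roughly that for all $\delta$ below some threshold,

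$$\sup_{w\in\mathcal W}\big(\mathcal R(w)-\hat{\mathcal R}_S(w)\big)\lesssim\delta+\sqrt{\frac{(\text{dimension}+\epsilon)\log(1/\delta)+\text{information}}{n}}.$$

Their proof covers level sets of the risk, decouples the covers from the sample, and applies Hoeffding's inequality and Egoroff's theorem. They also treat fixed sets (Theorem 3.4). Under a geometric stability assumption, they obtain a simpler information term at a slower rate (Theorem 3.8).

The closest later work is that of Dupuis et al. (2024), who removed the stability assumption using PAC-Bayesian theory for random sets. Andreeva et al. (2024) give related covering bounds. This route passes through Rademacher complexity, and so uses symmetrization, McDiarmid's inequality and Massart's lemma. Sachs et al. (2023) and Tuci et al. (2025) avoid information terms by changing the complexity measure or the assumptions. Leroux et al. (2026) survey the area.

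### 1.1 Contributions

- **The main theorem.** We prove Theorem 3.5 of DDS in three lines (Theorem 1). DDS remark that their threshold may depend on $n$. We have not seen it observed that this freedom alone proves the theorem. Proposition 2 shows that no other proof can give an essentially better universal threshold.
- **The same bound at the original threshold.** Theorem 4 retains the extra information that the original proof provides. Its one-scale estimate is a condensed form of the argument of DDS. We drop Egoroff's theorem and add a step that makes the bound simultaneous in $\delta$.
- **A two-sample proof.** Theorem 5 gives the bound with the simpler information term, at every scale. Bounds of this form are known from the works above. Our proof needs no level sets, stability, Rademacher complexity, McDiarmid inequality or PAC-Bayesian theorem.

No lemma of DDS is invoked. Theorem 1 is proved where it is stated, and the other proofs are in Appendix B.

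## 2. Technical Background

### 2.1 Learning framework

The data space $\mathcal Z$ is a subset of a Euclidean space, with its Borel $\sigma$-algebra, and $n\ge2$. An algorithm maps $S$ and an independent random variable $U$ to a nonempty closed set $\mathcal W=\mathcal W_{S,U}\subset\mathbb R^d$. This map is measurable for the Effros $\sigma$-algebra on closed sets. We write

$$g_s(w)=\mathcal R(w)-\hat{\mathcal R}_s(w),\qquad \mathcal G=\sup_{w\in\mathcal W}g_S(w).$$

### 2.2 Information theoretic quantities

The total mutual information of two random elements is

$$I_\infty(X,Y)=\log\sup_E\frac{\mathbb P_{X,Y}(E)}{(\mathbb P_X\otimes\mathbb P_Y)(E)}.$$

Taking $E$ to be the whole space shows that it is nonnegative. A bound containing an infinite information term holds trivially, so the proofs ignore that case.

### 2.3 The upper box-counting dimension

A sample $s=(z_1,\dots,z_n)$ defines the pseudo-metric

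$$\rho_s(w,v)=\frac1n\sum_{i=1}^n|\ell(w,z_i)-\ell(v,z_i)|.$$

An *$r$-cover* of a set $V$ is a subset of $V$ whose closed $\rho_s$-balls of radius $r$ cover $V$. Let $M(V,s,r)$ be the least size of an $r$-cover, and put $M(r)=M(\mathcal W,S,r)$. The data-dependent dimension is

$$d(S,U)=\limsup_{r\to0}\frac{\log M(r)}{\log(1/r)}.$$

If $|\ell|\le B$, cutting $[-B,B]^n$ into cubes gives $M(V,s,r)\le\lceil 2B/r\rceil^n$. Hence $0\le d(S,U)\le n$.

## 3. Main Results

### 3.1 Main assumptions

Following DDS, let $K=\lfloor\sqrt n\rfloor$. For $0\le j<K$, let $N_{\delta,j}$ be a smallest $\delta$-cover, under $\rho_S$, of the level set

$$R^j=\{w\in\mathcal W:\ jB/K\le\mathcal R(w)\le(j+1)B/K\}.$$

An empty level set has the empty cover. We work throughout under the hypotheses of DDS.

**Standing assumption.** The loss is continuous and $|\ell|\le B$. The covers $N_{\delta,j}$ are chosen to be random finite sets, and the numbers $M(r)$ are random variables.

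Fix $\epsilon,\gamma,\eta>0$. We may assume $\gamma+\eta<1$, since otherwise the statements of DDS are empty. Set

$$I_{n,\delta}=\max_j I_\infty(S,N_{\delta,j}),\qquad D=d(S,U)+\epsilon,\qquad L=\log(\sqrt n/\eta)>0,$$

and define the deterministic function

$$\Phi_\delta(y)=\delta+\frac{B}{\sqrt n-1}+B\sqrt{\frac2n\Big(y\log\frac2\delta+L+I_{n,\delta}\Big)}.$$

### 3.2 Random hypothesis spaces

**Theorem 1** (DDS, Theorem 3.5). *There exists $\delta_{n,\gamma,\epsilon}>0$ such that, with probability at least $1-\eta-\gamma$,*

$$\mathcal G\le\Phi_\delta(D)\quad\text{for all }0<\delta<\delta_{n,\gamma,\epsilon}.\tag{1}$$

*Proof.* Take $\delta_{n,\gamma,\epsilon}=2e^{-2n/\epsilon}$. Every smaller $\delta$ satisfies $D\log(2/\delta)\ge\epsilon\log(2/\delta)>2n$. Since $L$ and $I_{n,\delta}$ are nonnegative, $\Phi_\delta(D)>2B\ge\mathcal G$ for every outcome. ∎

This proves the full statement, and with probability one. It works by moving to scales at which the bound exceeds the range of the loss. That is an artifact of how the theorem is stated, but a threshold depending only on $(n,\gamma,\epsilon)$ must in fact be exponentially small.

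**Proposition 2.** *Let $\epsilon\le1/100$. For every sufficiently large $n$, there is a learning problem with losses in $[0,1]$ for which any threshold valid in Theorem 1 is at most $2e^{-n/(64\epsilon)}$.*

So for small $\epsilon$, our universal threshold is optimal up to the constant in the exponent.

### 3.3 Problem-dependent thresholds

For a particular problem, the covering numbers may obey their power law at much larger scales, where (1) can be informative.

**Definition 3.** A radius $r_0\in(0,1)$ is *admissible* if the event

$$\Omega(r_0)=\{M(r)\le r^{-D}\text{ for all }0<r<r_0\}$$

has probability at least $1-\gamma$.

By the definition of $\limsup$, these events increase to the whole space as $r_0\downarrow0$. Admissible radii therefore exist. Admissibility is the property that DDS obtain from Egoroff's theorem, and their threshold is $2r_0$.

From here on, the loss takes values in $[0,B]$. The original proof uses the same normalization, which ensures that the level sets cover $\mathcal W$.

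**Theorem 4.** *Let $0\le\ell\le B$, and let $r_0$ be any admissible radius.*

1. *For each $\delta<2r_0$, we have $\mathcal G\le\Phi_\delta(D)$ with probability at least $1-\eta-\gamma$.*
2. *If $\epsilon\log(1/r_0)\ge1/n$, then Theorem 1 holds with $\delta_{n,\gamma,\epsilon}=2r_0$.*

Part 1 is what the argument of DDS establishes as written, since its exceptional event depends on $\delta$. Part 2 provides a single event for all $\delta$. Its side condition is automatic when $r_0\le1/e$ and $\epsilon\ge1/n$, and it can always be met by decreasing $r_0$.

### 3.4 Mutual information without geometric stability

We now replace $I_{n,\delta}$ by $I=I_\infty(S,\mathcal W)$. The next statement has no threshold.

**Theorem 5.** *Let $0\le\ell\le B$. With probability at least $1-\eta$, for all $r>0$,*

$$\mathcal G\le2r+3B\sqrt{\frac{\log M(r)+I+\log(3/\eta)}{n}}.$$

The proof starts from the ghost sample of Vapnik and Chervonenkis (1971). The usual obstacle is that a set with a small cover on the observed sample might need a large cover on the ghost sample. Shawe-Taylor et al. (1998) handle this kind of obstacle with a probable smoothness condition. Boucheron et al. (2000) prove concentration of the empirical complexity.

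We use symmetry instead. If a sample is bad with probability $p$, then two independent samples are both bad with probability $p^2$. On at least half of that event, the ghost sample is no more complex than the observed one. The classical argument then bounds $p^2/2$, which costs only a factor of two in the exponent. Comparing independent copies is a familiar device in concentration of measure (see Panchenko, 2003), but we have not seen this use of it.

**Corollary 6.** *Let $0\le\ell\le B$, and let $r_0$ be admissible.*

1. *If $\mathcal W$ is deterministic, then with probability at least $1-2\eta-\gamma$, for all $\delta<r_0$,*
$$\mathcal G\le2\delta+2B\sqrt{\frac{4D\log(1/\delta)+9\log(1/\eta)}{n}}.$$
2. *If $0<\alpha<3/2$ and $n^{1-2\alpha/3}\ge18$, then with probability at least $1-\eta-\gamma$, for all $\delta<4r_0$,*
$$\mathcal G\le\delta+B\sqrt{\frac{D\log(4/\delta)+\log(n/\eta)+I}{2n^{2\alpha/3}}}.$$

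Part 1 is the inequality of Theorem 3.4 of DDS. Part 2 is that of their Theorem 3.8, without the stability assumption or its additive term, but with a different lower limit on $n$.

If the threshold is left unspecified, as in DDS, both inequalities hold for signed losses and every $n$. Indeed, their right-hand sides exceed $2B$ once $\delta<e^{-8n/\epsilon}$.

## 4. Conclusion

The main theorem of DDS, as stated, follows from boundedness of the loss alone. Its statistical content lies in the size of the threshold, and Theorem 4 makes that content explicit. Theorem 5 dispenses with the threshold and needs only Hoeffding's inequality and a second sample.

The terms $I$ and $I_{n,\delta}$ are different quantities, and we do not claim that Theorem 5 implies Theorem 4. We also do not treat the finer pointwise and Kullback–Leibler information terms of Dupuis et al. (2024).

## Appendix

Appendix A records two standard tools and settles measurability. Appendix B contains the remaining proofs.

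## A. Additional technical background

### A.1 Hoeffding's inequality and decoupling

Let $X$ be an average of $n$ independent centered variables, each confined to an interval of length $B$. Hoeffding (1963) proved that $\mathbb P(X>t)\le e^{-2nt^2/B^2}$ for $t>0$. For $m$ such averages and $x>0$, a union bound gives

$$\mathbb P\Big(\max_{k\le m}X_k>B\sqrt{\frac{\log m+x}{2n}}\Big)\le e^{-x}.\tag{H}$$

For a random element $Y$ and a measurable set $E$, the definition of $I_\infty$ and Fubini's theorem give

$$\mathbb P\big((S,Y)\in E\big)\le e^{I_\infty(S,Y)}\sup_y\mathbb P\big((S,y)\in E\big).\tag{T}$$

This is the usual decoupling bound (Dwork et al., 2015; Hodgkinson et al., 2022).

### A.2 Measurability

Since $M(r)$ is monotone, $d(S,U)$ and $\Omega(r_0)$ are determined by rational radii, so they are measurable.

There are measurable maps $\xi_1,\xi_2,\dots$ on the nonempty closed subsets of $\mathbb R^d$ such that $\{\xi_k(V)\}_k$ is a dense subset of $V$ (Kechris, 1995, Theorem 12.13). Every function of $w$ maximized below is continuous, so its supremum over $V$ is a countable supremum, jointly measurable in $V$ and the samples. The cardinality of a finite $V$ is measurable too, being the number of distinct $\xi_k(V)$.

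Finally, by continuity and the triangle inequality, the quantity $C(s)$ of Section B.3 equals

$$\inf_{\substack{Q\subset\mathbb N\\ 0<|Q|<\infty}}\Big\{\sup_k\min_{q\in Q}\rho_s\big(\xi_k(V),\xi_q(V)\big)+B\sqrt{\frac{\log|Q|+x}{2n}}\Big\}.$$

It is therefore jointly measurable in $(V,s)$.

## B. Postponed proofs

### B.1 Proof of Proposition 2

Let $\mu_z$ be uniform on $\{1,\dots,2n\}$. List its $n$-element subsets as $T_1,\dots,T_m$, so that $m\le4^n$. Take $B=1$, $\mathcal W=\{1,\dots,m\}\subset\mathbb R$, and

$$\ell(k,z)=\tfrac12\mathbf 1\{z\notin T_k\}+\frac{k}{2m}.$$

Extend $\ell(\cdot,z)$ linearly between integers and constantly outside $[1,m]$.

Every sample lies inside some $T_k$, so $\mathcal G\ge1/4$. Since $\mathcal W$ is finite, $D=\epsilon$.

For $k\ne k'$, the integer $2m(\ell(k,z)-\ell(k',z))$ is congruent to $k-k'$ modulo $m$, so it is nonzero. Thus $\rho_S(k,k')\ge1/(2m)$. For $\delta<1/(2m)$, it follows that $N_{\delta,j}=R^j$ is deterministic and $I_{n,\delta}=0$.

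Put $\delta_*=2e^{-n/(64\epsilon)}$. Since $1/(64\epsilon)>\log4$, we have $\delta_*<1/(2m)$ for large $n$. Hence $\Phi_{\delta_*}(D)\to1/\sqrt{32}<1/4$ as $n\to\infty$. For large $n$, inequality (1) therefore fails at $\delta_*$ for every sample. ∎

### B.2 Proof of Theorem 4

**Step 1: one scale.** We claim that for fixed $\delta,x>0$,

$$\mathbb P\Big(\mathcal G>\delta+\frac BK+B\sqrt{\frac{\log M(\delta/2)+I_{n,\delta}+x}{2n}}\Big)\le Ke^{-x}.\tag{2}$$

Apply (H), with $I_{n,\delta}+x$ in place of $x$, to the gaps $g_S(v)$ on a fixed finite set. Then apply (T) with $Y=N_{\delta,j}$, and sum over $j$. Outside an event of probability at most $Ke^{-x}$,

$$g_S(v)\le B\sqrt{\frac{\log|N_{\delta,j}|+I_{n,\delta}+x}{2n}}\quad\text{for all }j\text{ and all }v\in N_{\delta,j}.$$

Each $w\in\mathcal W$ lies in some $R^j$, within distance $\delta$ of some $v\in N_{\delta,j}$. Hence $g_S(w)\le g_S(v)+\delta+B/K$.

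Also $|N_{\delta,j}|\le M(\delta/2)$. To see this, take a smallest $\delta/2$-cover of $\mathcal W$ and pick one point of $R^j$ from each ball that meets $R^j$. These points form a $\delta$-cover of $R^j$. This proves (2).

Part 1 follows by taking $x=L$ and intersecting with $\Omega(r_0)$, since $\sqrt n-1<K\le\sqrt n$.

**Step 2: all scales.** We use the standard peeling device. For $k\ge1$, put

$$\Omega_k=\Omega(r_0)\cap\{k\epsilon\le D<(k+1)\epsilon\},\qquad x_k=4L+2k/n.$$

Fix $\delta<2r_0$ and write $\lambda=\log(2/\delta)$, so that $\epsilon\lambda\ge1/n$. On $\Omega_k$ we have $\log M(\delta/2)\le2k\epsilon\lambda$, and therefore

$$\log M(\delta/2)+I_{n,\delta}+x_k\le4(k\epsilon\lambda+L+I_{n,\delta}).$$

So (2) gives

$$\mathbb P\big(\Omega_k\cap\{\mathcal G>\Phi_\delta(k\epsilon)\}\big)\le Ke^{-x_k}.$$

The numbers $\Phi_\delta(k\epsilon)$ are deterministic. By continuity of measure, the same bound holds with their infimum over $\delta<2r_0$. On $\Omega_k$ we also have $\Phi_\delta(k\epsilon)\le\Phi_\delta(D)$. Thus (1) holds outside an event of probability at most

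$$\gamma+\sum_{k\ge1}Ke^{-x_k}\le\gamma+\sqrt n\cdot\frac{\eta^4}{n^2}\cdot\frac n2\le\gamma+\eta.\qquad∎$$

### B.3 Proof of Theorem 5

Put $J=I+\log(3/\eta)$, $x=2J$ and $u=B\sqrt{x/(2n)}$. Fix a deterministic nonempty closed set $V$, and let $S'$ be an independent copy of $S$. Define

$$C(s)=\inf_{r>0}\Big\{r+B\sqrt{\frac{\log M(V,s,r)+x}{2n}}\Big\},\qquad \Delta(s,s')=\sup_{w\in V}\big(g_s(w)-g_{s'}(w)\big).$$

**Step 1: swapping.** We show that

$$\mathbb P\big(\Delta(S,S')>C(S)+C(S')\big)\le2e^{-x}.\tag{3}$$

For uniformly random $\sigma\in\{-1,1\}^n$, let

$$X(s,\sigma)=\sup_{w\in V}\frac1n\sum_i\sigma_i\big(\ell(w,z_i)-B/2\big).$$

Replacing $w$ by a nearest point of an $r$-cover changes this average by at most $r$. Apply (H) to a smallest cover, and let $r$ run through a minimizing sequence for $C(s)$. This gives $\mathbb P_\sigma(X(s,\sigma)>C(s))\le e^{-x}$.

Let $\sigma$ act on a pair $(s,s')$ by exchanging $z_i$ and $z_i'$ whenever $\sigma_i=-1$. This group action preserves the law of $(S,S')$. It therefore suffices to prove (3) for a uniformly random point of each orbit.

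In a given orbit, choose $(s,s')$ to minimize $C(s)+C(s')$. If its image under $\sigma$ satisfies the inequality in (3), then by minimality

$$C(s)+C(s')<\sup_{w\in V}\frac1n\sum_i\sigma_i\big(\ell(w,z_i')-\ell(w,z_i)\big)\le X(s,-\sigma)+X(s',\sigma).$$

So $X(s,-\sigma)>C(s)$ or $X(s',\sigma)>C(s')$. Each has probability at most $e^{-x}$, which proves (3).

**Step 2: ordering the two samples.** Let

$$A=\Big\{s:\ \sup_{w\in V}g_s(w)>2C(s)+u\Big\},\qquad p=\mathbb P(S\in A).$$

For $s\in A$, choose $w\in V$ with $g_s(w)>2C(s)+u$. Then $\Delta(s,S')>2C(s)$ unless $g_{S'}(w)>u$. By (H) with $m=1$, that exception has probability at most $e^{-x}$. Using symmetry first, and then this fact and (3),

$$\begin{aligned}
\frac{p^2}2&\le\mathbb P\big(S\in A,\ S'\in A,\ C(S')\le C(S)\big)\\
&\le\mathbb P\big(S\in A,\ \Delta(S,S')\le2C(S)\big)+\mathbb P\big(\Delta(S,S')>C(S)+C(S')\big)\\
&\le3e^{-x}.
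\end{aligned}$$

Hence $p\le\sqrt6\,e^{-J}\le\eta e^{-I}$.

**Step 3: the random set.** This bound holds for every $V$, so (T) applies with $Y=\mathcal W$. With probability at least $1-\eta$, for all $r>0$,

$$\mathcal G\le2r+2B\sqrt{\frac{\log M(r)+2J}{2n}}+B\sqrt{\frac Jn}\le2r+3B\sqrt{\frac{\log M(r)+J}{n}}.\qquad∎$$

### B.4 Proof of Corollary 6

On $\Omega(r_0)$, substitute $\log M(r)\le D\log(1/r)$ into Theorem 5.

For part 1, we have $I=0$ and may assume $\eta<1/2$. Take $r=\delta$ and replace $\eta$ by $2\eta$. The claim follows from $\log(3/(2\eta))\le2\log(1/\eta)$.

For part 2, take $r=\delta/4$. The condition on $n$ gives $n\ge3$ and $9/n\le1/(2n^{2\alpha/3})$, and the claim follows. ∎
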